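# A SHORT PROOF THAT FEW ROOT CAUSES DETERMINE THE DAG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, elementary proof that a directed acyclic graph (DAG) is, with high probability, the unique minimizer of the $L^0$-norm of the root causes of its data. The original proof needs many samples for every support pattern of a given size. We compare only two nodes at a time, using a dimension count, Markov's inequality and the expansion of a determinant. For $d$ nodes and root causes that occur with any probability $p\in(0,1)$, we show that $(5d+2\ln(1/\epsilon))/(p(1-p))$ samples suffice with probability $1-\epsilon$. The original bound is exponential in $d$. Its printed side conditions need a correction, which we explain, and the corrected statement follows from ours.

## 1 INTRODUCTION

Data from a linear structural equation model (SEM) have few root causes if the input at most nodes is zero. The main theorem of Anonymous (n.d., Theorems 3.2 and C.1), which we call the source paper, says that exponentially many noise-free samples make the true DAG the one that explains the data with the fewest root causes (see also Misiakos et al., 2023). Its proof requires every support of a certain size to occur repeatedly, as do early uniqueness results in dictionary learning (Aharon et al., 2006; Hillar & Sommer, 2015). For square dictionaries, far fewer samples are known to suffice when the coefficients are centered and sufficiently sparse (Spielman et al., 2012; Luh & Vu, 2015), or when the samples are well spread and sparsity is imposed on each of them (Cohen & Gillis, 2019). Related questions have been studied for sparsifying generic matrices (Hoffman & McCormick, 1984) and, with infinite data, for disentanglement (Lachapelle et al., 2023). Section 4 says which ideas we take from these works.

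**Contributions.** This paper contains the following.

- We prove the global minimizer theorem in about half a page, with no induction and no enumeration of support patterns.
- The proof covers every $p\in(0,1)$. For fixed $p$, its sample bound is linear in $d$ and optimal up to a constant factor.
- We show that the source paper's statement is false if read literally, and we derive its corrected form, with the same sample size, from our bound.

## 2 MOTIVATION

Let $\mathbf A\in\mathbb R^{d\times d}$, $d\ge2$, be the weighted adjacency matrix of a DAG. We number the nodes in topological order, so $\mathbf A$ is strictly upper triangular. A matrix $\mathbf B$ is *acyclic* if it is the weighted adjacency matrix of a DAG on these nodes, with any topological order. Then $\mathbf B$ has zero diagonal and $\mathbf I-\mathbf B$ is invertible. We write $\|\cdot\|_0$ for the number of nonzero entries, $\mathbf C_{:,i}$ for column $i$ of a matrix $\mathbf C$, and $\mathbf C_{R,i}$ for the restriction of that column to a set $R$ of rows.

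**Few root causes.** We use the model of Theorem C.1 in the source paper. Fix $0<p<1$. The root causes $\mathbf C\in\mathbb R^{n\times d}$ have independent entries, each uniform on $[0,1]$ with probability $p$ and zero otherwise. The data are

$$\mathbf X=\mathbf C(\mathbf I+\mathbf A+\dots+\mathbf A^{d-1})=\mathbf C(\mathbf I-\mathbf A)^{-1}. \tag{1}$$

The goal is to show that $\mathbf A$ is the only solution of

$$\min_{\mathbf B\in\mathbb R^{d\times d}}\|\mathbf X-\mathbf X\mathbf B\|_0\quad\text{s.t.}\quad\mathbf B\text{ is acyclic}. \tag{2}$$

**Mixing the root causes.** The residual of a candidate $\mathbf B$ is

$$\mathbf X-\mathbf X\mathbf B=\mathbf C\mathbf M,\qquad \mathbf M=(\mathbf I-\mathbf A)^{-1}(\mathbf I-\mathbf B). \tag{3}$$

Its columns are thus linear combinations of the columns of $\mathbf C$. This suggests working with the $d$ column supports

$$S_i=\{r: c_{ri}\neq0\},\qquad i=1,\dots,d,$$

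instead of the exponentially many possible row supports.

**Example.** Take a single edge $1\to2$ of weight $a$. A wrong weight $a'$ changes the second residual column from $\mathbf C_{:,2}$ to $\mathbf C_{:,2}+(a-a')\mathbf C_{:,1}$. This creates a nonzero entry in every row of $S_1\setminus S_2$, about $np(1-p)$ in total. It removes at most one, because the ratios $c_{r2}/c_{r1}$ for $r\in S_1\cap S_2$ are almost surely distinct. The general proof makes the same comparison.

## 3 OUR RESULT

**Theoretical guarantees.** We first state the theorem and then express it in the parameters of the source paper. Throughout, $0<\epsilon<1$. The proofs are in Appendices A and B.

**Theorem 3.1.** *For data generated by Eq. (1), the matrix $\mathbf A$ is the unique global minimizer of (2) with probability at least $1-8^d e^{-np(1-p)/2}$. In particular, this probability is at least $1-\epsilon$ if*

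$$n\ \ge\ \frac{5d+2\ln(1/\epsilon)}{p(1-p)}. \tag{4}$$

**The original statement.** Set

$$k=\lfloor dp\rfloor,\qquad \beta=\binom dk,\qquad q=p^k(1-p)^{d-k},\qquad \ell=2^{3d-2}d(d-1).$$

The source paper claims the same conclusion with probability $(1-\epsilon)^2$ when

$$n\ge\frac{\ell}{(1-\delta)^2q} \tag{5}$$

and

$$\delta\ge\max\left\{\frac1{q\beta}\sqrt{\frac{\ln(1/\epsilon)}2},\ \ \beta\sqrt{\frac{\ln(\beta/\epsilon)}2}\right\}. \tag{6}$$

Its proof tacitly assumes $k\ge1$. It also assumes $\delta<1$, since it uses $K=\ell\beta/(1-\delta)$ as a number of rows. If either assumption is dropped, the claim is false (Remark B.2). With both, it is vacuous, because $k\ge1$ gives $\beta\ge2$ and then (6) forces $\delta>\sqrt{2\ln2}>1$.

The vacuity comes from Eqs. (20) and (23) of the source paper, where the exponents have denominators $n^2$ and $K^2$ although Hoeffding's inequality gives $n$ and $K$. Restoring these divides the two terms of (6) by $\sqrt n$ and $\sqrt K$. This weakens the hypothesis and so strengthens the claim. We obtain the stronger claim, and we need only its second condition on $\delta$.

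**Corollary 3.2.** *Let $k\ge1$ and $0<\delta<1$. If $n$ satisfies (5) and*

$$\delta\ge\beta\sqrt{\frac{\ln(\beta/\epsilon)}{2K}}, \tag{7}$$

*then $\mathbf A$ is the unique global minimizer of (2) with probability at least $1-\epsilon\ge(1-\epsilon)^2$.*

Our argument also covers any other correction of the source paper's tail estimates (Remark B.1).

## 4 COMPARISON WITH PRIOR PROOFS

The proof in the source paper has six lemmas and two propositions. It uses the pigeonhole principle to pair submatrices of the true and the estimated root causes. It then recovers the order and the weights through four inductions. Our proof needs none of these steps, and it gives a smaller bound. For the source paper's default values $d=40$ and $p=0.3$, and with $\epsilon=0.01$, Eq. (4) asks for $997$ samples. Eq. (5) asks for more than $10^{49}$ for every $\delta\in(0,1)$.

The closest finite-sample result is Theorem 3 of Spielman et al. (2012). It gives uniqueness of a square dictionary from $O(d\log d)$ samples, for symmetric subgaussian values and $p$ between $1/d$ and a small constant. Luh & Vu (2015) remove the symmetry but keep mean zero and small $p$. Neither statement covers the model (1). Their proofs estimate supports and cancellations for column sets of every size and sum the failure probabilities. With continuous values, one almost sure statement controls all cancellations, and only pairs of columns need an estimate.

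**Borrowed ideas.** The plan of showing that mixed columns are denser than unmixed ones is that of Spielman et al. (2012). The principle that generic entries allow few cancellations underlies the work of Hoffman & McCormick (1984). Comparing supports along a nonzero term of a determinant is a device used by Lachapelle et al. (2022; 2023), and our condition (8) is a finite-sample version of the support assumption in the latter paper. Removing the permutation and scaling by acyclicity follows Shimizu et al. (2006). Our contribution is to combine these into a short finite-sample argument. No result of these papers is assumed.

## 5 CONCLUSION

The true DAG has the fewest root causes because mixing columns of $\mathbf C$ creates more nonzero entries than it can cancel. For this it suffices that, for each ordered pair of distinct nodes, $2d-1$ samples have a root cause at the first node and none at the second. Like the original theorem, the result concerns noise-free data and the $L^0$ objective. It makes no claim about the $L^1$ relaxation used in practice.

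## REFERENCES

Michal Aharon, Michael Elad, and Alfred M. Bruckstein. On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them. *Linear Algebra and its Applications*, 416(1):48–67, 2006.

Anonymous. Learning gene regulatory networks under few root causes assumption. Manuscript under double-blind review, n.d.

Jérémy E. Cohen and Nicolas Gillis. Identifiability of complete dictionary learning. *SIAM Journal on Mathematics of Data Science*, 1(3):518–536, 2019.

Christopher J. Hillar and Friedrich T. Sommer. When can dictionary learning uniquely recover sparse data from subsamples? *IEEE Transactions on Information Theory*, 61(11):6290–6297, 2015.

Alan J. Hoffman and S. Thomas McCormick. A fast algorithm that makes matrices optimally sparse. In *Progress in Combinatorial Optimization*. Academic Press, 1984.

Sébastien Lachapelle, Pau Rodríguez López, Yash Sharma, Katie Everett, Rémi Le Priol, Alexandre Lacoste, and Simon Lacoste-Julien. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. In *Conference on Causal Learning and Reasoning*, 2022.

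Sébastien Lachapelle, Tristan Deleu, Divyat Mahajan, Ioannis Mitliagkas, Yoshua Bengio, Simon Lacoste-Julien, and Quentin Bertrand. Synergies between disentanglement and sparsity: Generalization and identifiability in multi-task learning. In *International Conference on Machine Learning*, 2023.

Kyle Luh and Van Vu. Dictionary learning with few samples and matrix concentration. *arXiv preprint arXiv:1503.08854*, 2015.

Panagiotis Misiakos, Chris Wendler, and Markus Püschel. Learning DAGs from data with few root causes. *arXiv preprint arXiv:2305.15936*, 2023.

Shohei Shimizu, Patrik O. Hoyer, Aapo Hyvärinen, and Antti Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

Daniel A. Spielman, Huan Wang, and John Wright. Exact recovery of sparsely-used dictionaries. In *Conference on Learning Theory*, PMLR 23:37.1–37.18, 2012.

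## A GLOBAL MINIMIZER

We prove Theorem 3.1. The first lemma limits the entries that mixing can cancel, and the second counts the entries it creates.

**Lemma A.1.** *Almost surely, for all $\mathbf v\in\mathbb R^d$ and all $i$ with $v_i\ne0$, the vector $\mathbf C\mathbf v$ has at most $d-1$ zeros in the rows $S_i$.*

*Proof.* Fix $i$, and condition on $S_i$ and on the other columns of $\mathbf C$. For each $R\subseteq S_i$ with $|R|=d$, the vector $\mathbf C_{R,i}$ is uniform on $[0,1]^d$. It therefore almost surely lies outside the span of the $d-1$ vectors $\mathbf C_{R,j}$, $j\ne i$. There are finitely many pairs $(i,R)$, so almost surely this holds for all of them. On that event, no $\mathbf C\mathbf v$ with $v_i\neq0$ can vanish on such a set $R$. $\square$

**Lemma A.2.** *With probability at least $1-8^de^{-np(1-p)/2}$,*

$$|S_j\setminus S_i|\ge2d-1\quad\text{for all }i\ne j. \tag{8}$$

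*Proof.* The number $N=|S_j\setminus S_i|$ is binomial with parameters $n$ and $\theta=p(1-p)$. By Markov's inequality,

$$\mathbb P(N\le2d-2)\le4^{d-1}\,\mathbb E\big[2^{-N}\big]=4^{d-1}(1-\theta/2)^n\le4^{d-1}e^{-n\theta/2}.$$

Now sum over the $2\binom d2\le2^{d+1}$ ordered pairs. $\square$

*Proof of Theorem 3.1.* Assume the conclusions of both lemmas. If $v_i$ and $v_j$ are nonzero and $i\ne j$, then

$$\|\mathbf C\mathbf v\|_0\ \ge\ |S_i|+|S_j\setminus S_i|-2(d-1)\ >\ |S_i|.$$

If $v_i$ is the only nonzero entry of $\mathbf v$, then $\|\mathbf C\mathbf v\|_0=|S_i|$.

Let $\mathbf B$ be acyclic. The matrix $\mathbf M$ in Eq. (3) is invertible, so some term in the expansion of its determinant is nonzero. That is, there is a permutation $\pi$ with $m_{\pi(j),j}\ne0$ for all $j$. Applying the preceding paragraph to each column of $\mathbf M$ gives

$$\|\mathbf X-\mathbf X\mathbf B\|_0=\sum_{j=1}^d\|\mathbf C\mathbf M_{:,j}\|_0\ \ge\ \sum_{j=1}^d|S_{\pi(j)}|=\|\mathbf C\|_0=\|\mathbf X-\mathbf X\mathbf A\|_0 .$$

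So $\mathbf A$ is a minimizer.

If equality holds, then $m_{\pi(j),j}$ is the only nonzero entry in column $j$ of $\mathbf M$, for every $j$. The diagonal of $\mathbf I-\mathbf B=(\mathbf I-\mathbf A)\mathbf M$ then reads

$$1=(\mathbf I-\mathbf A)_{j,\pi(j)}\;m_{\pi(j),j}. \tag{9}$$

Since $\mathbf I-\mathbf A$ is upper triangular, $\pi(j)\ge j$ for all $j$, and so $\pi$ is the identity. Eq. (9) now gives $m_{jj}=1$. Hence $\mathbf M=\mathbf I$ and $\mathbf B=\mathbf A$.

Finally, (4) implies $8^de^{-np(1-p)/2}\le\epsilon$ because $2\ln8<5$. $\square$

**Remark A.3.** The proof is unchanged if the nonzero root causes have any other density. The event on which it succeeds depends only on $\mathbf C$, so it serves all DAGs at once.

## B SAMPLE BOUNDS

This appendix relates Theorem 3.1 to the constants of the source paper and gives a lower bound.

*Proof of Corollary 3.2.* Since $1\le k\le d-1$, we have $q\le p(1-p)$ and $\beta\ge2$. Put $t=\ell/(1-\delta)^2$. Then (5) gives $np(1-p)\ge t\ge\ell\ge16d$, and (7) gives

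$$\ln\frac1\epsilon\le\frac{2K\delta^2}{\beta^2}=\frac2\beta\,\delta^2(1-\delta)\,t\le\frac t4 .$$

Therefore $5d+2\ln(1/\epsilon)\le t/2+t/2\le np(1-p)$, which is (4). $\square$

**Remark B.1 (Other corrections).** The source paper uses its hypotheses on $n$ and $\delta$ only to ensure that every $k$-element set of nodes is the support of at least $\ell$ rows of $\mathbf C$. For $k\ge1$ this event implies (8). Indeed, some $k$-element set contains $j$ but not $i$, and $\ell\ge2d-1$. Thus, up to a null set, our proof applies to every sample to which the original argument applies, however the probability of that event is estimated.

**Remark B.2 (The tacit assumptions are needed).** Let $d=2$, so that $\ell=32$. If $\mathbf C=\mathbf 0$, then every acyclic matrix solves (2). The minimizer is therefore unique with probability at most $1-(1-p)^{2n}$. Both of the following choices satisfy (5) and (6).

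- Take $p=1/2$, $\epsilon=0.1$, $\delta=20$ and $n=1$. Here $k=1$ but $\delta>1$. The probability is at most $0.75$, whereas $(1-\epsilon)^2=0.81$.
- Take $p=10^{-4}$, $\epsilon=1/2$, $\delta=3/4$ and $n=600$. Here $\delta<1$ but $k=0$. The probability is at most $2np=0.12$, whereas $(1-\epsilon)^2=0.25$.

Theorem 3.1 does cover $k=0$, with the sample size (4).

**Remark B.3 (Optimality).** If $n\le d-2$, the first $d-1$ columns of $\mathbf X$ satisfy a nontrivial linear relation. Adding its coefficients to the first $d-1$ entries of the last column of $\mathbf A$ gives another acyclic matrix with the same residual. Also, for any $n$, the column $\mathbf X_{:,1}=\mathbf C_{:,1}$ vanishes with probability $(1-p)^n$, and then the weight $a_{12}$ does not affect the residual. So if $\mathbf A$ is the unique minimizer with probability at least $1-\epsilon$, then

$$n\ge\max\left\{d-1,\ \frac{\ln(1/\epsilon)}{\ln(1/(1-p))}\right\}.$$

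For fixed $p$, this matches (4) up to a constant factor.
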